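# Finite length and improved convergence rates of an inertial conjugate gradient projection method for subanalytic Lipschitz monotone equations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone equations; Inertial extrapolation; Three-term PRP method; Subanalytic mappings; Finite length

## Abstract

The convergence theorem of Yuan, Liang and Li for their inertial three-term Polak–Ribière–Polyak (PRP) projection method gives no rate. We strengthen its conclusion for solvable monotone equations whose mapping is locally Lipschitz and subanalytic, for example real-analytic or semialgebraic. We assume that the inertial parameters are bounded by some $\tau<1/3$, and that the line search has either a positive floor or a small initial step. Then the iterates have finite length, the residuals are summable, and the best residual after $m$ iterations is $O(m^{-1-\eta})$ for a problem-dependent $\eta>0$. If the solution is unique, the exponents of the standard rates under a Hölder error bound are doubled, up to an arbitrarily small loss. The main tool is a Łojasiewicz-type inequality for monotone mappings that need not be gradients. Examples show that the exponent cannot be increased, that a Hölder error bound cannot replace subanalyticity, and that finite length can fail for every $\tau\in(1/3,1)$.

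## 1. Introduction

We consider the system

$$\Omega(x)=0, \tag{1.1}$$

where $\Omega:R^n\to R^n$ is continuous and monotone, that is, $(\Omega(x)-\Omega(y))^T(x-y)\ge0$ for all $x,y$. Its solution set is denoted by $S$. Such systems arise from convex minimization, saddle-point problems and image recovery.

For large $n$, a common approach combines a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter (1999). Yuan and Zhang (2015) used a three-term PRP direction in this way. Yuan et al. (2024) added an inertial step and called the result ITTPRP. Their Theorem 3.1 states that the iterates converge to a solution if $S\ne\emptyset$ and $\Omega$ is Lipschitz continuous.

More is known for related methods. Lipschitz continuity is unnecessary for convergence (Jian et al., 2022; Yin et al., 2023; Hamiss et al., 2026). Under local Lipschitz continuity, the general bounds on the best residual have order $m^{-1/2}$ (Yin et al., 2023). Anchored extragradient methods, which are built differently, reach $O(1/m)$ and $o(1/m)$ for all solvable Lipschitz monotone equations (Yoon and Ryu, 2021; Sun et al., 2026).

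The closest earlier work concerns the Hölder error bound $\operatorname{dist}(x,S)\le K\|\Omega(x)\|^\zeta$, which every subanalytic problem satisfies locally for some $\zeta\in(0,1)$. For proximal and averaged iterations, the analyses of Li and Mordukhovich (2012) and Borwein et al. (2017) lead to the orders

$$m^{-\zeta/(2(1-\zeta))}\ \text{ for the distance},\qquad m^{-1/(2(1-\zeta))}\ \text{ for the residual}. \tag{1.2}$$

The second exponent can be arbitrarily close to $1/2$, and it yields finite length only when $\zeta>1/2$. For gradient mappings, finite length follows from the inequality of Łojasiewicz (1963); see Absil et al. (2005) and Attouch and Bolte (2009). That argument needs an objective function, which (1.1) does not provide.

In this article we prove a substitute for that inequality and apply it to ITTPRP. Under the subanalyticity, Lipschitz and parameter conditions of Hypothesis B below, the iterates have finite length and the best residual has an exponent greater than $1$, however small $\zeta$ is. For a unique solution, both exponents in (1.2) are doubled, up to an arbitrarily small loss. The estimates are asymptotic, with problem-dependent constants. We are not aware of an earlier result of this kind for general subanalytic monotone mappings, even for the proximal point method.

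Section 2 states the algorithm, and Section 3 proves the main theorem. Section 4 gives three examples that limit further improvement. Section 5 concludes.

## 2. The algorithm

Each iteration finds a hyperplane separating the inertial point from $S$ and projects onto it. Throughout, $\|\cdot\|$ is the Euclidean norm and $\Delta x_m=x_m-x_{m-1}$.

**Algorithm 1.**

**Step 0.** Choose $x_0=x_{-1}\in R^n$, $\mu,s,\sigma>0$, $\rho\in(0,1)$, $\tau\in[0,1)$ and $\nu\ge0$. Set $m=0$.

**Step 1.** Choose $\tau_m\in[0,\tau]$ and set $v_m=x_m+\tau_m\Delta x_m$. Stop if $\Omega(v_m)=0$.

**Step 2.** Set $d_0=-\Omega(v_0)$. For $m\ge1$, set $y_m=\Omega(v_m)-\Omega(v_{m-1})$ and

$$d_m=-\Omega(v_m)+\frac{(d_{m-1}y_m^T-y_md_{m-1}^T)\,\Omega(v_m)}{\max\{\mu\|d_{m-1}\|\|y_m\|,\ \|\Omega(v_{m-1})\|^2\}}.$$

**Step 3.** Set $t_m=v_m+\alpha_md_m$, where $\alpha_m$ is the largest $\alpha\in\{s,s\rho,s\rho^2,\dots\}$ with

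$$-\Omega(v_m+\alpha d_m)^Td_m\ge\sigma\alpha\max\{\|\Omega(v_m+\alpha d_m)\|,\nu\}\,\|d_m\|^2. \tag{2.1}$$

**Step 4.** Set $g_m=\Omega(t_m)$ and stop if $g_m=0$. Otherwise set

$$x_{m+1}=v_m-\lambda_mg_m,\qquad \lambda_m=\frac{g_m^T(v_m-t_m)}{\|g_m\|^2}.$$

**Step 5.** Increase $m$ by one and go to Step 1.

**Remark 2.1.** ITTPRP for the unconstrained problem (1.1) is the case $\nu=0$ with

$$\tau_m=\min\{\tau,\ 1/(m^2\|\Delta x_m\|^2)\}, \tag{2.2}$$

where $1/0=\infty$. A floor $\nu>0$ changes the test only at trial points whose residual is below $\nu$. A truncation of this kind appears in Yin et al. (2021). To study asymptotic behavior we have set the tolerance to zero, and we assume from now on that the algorithm does not stop at an exact solution.

**Lemma 2.1.** *Let $\gamma=1+\mu^{-2}$. Then*

$$\Omega(v_m)^Td_m=-\|\Omega(v_m)\|^2,\qquad \|\Omega(v_m)\|^2\le\|d_m\|^2\le\gamma\|\Omega(v_m)\|^2, \tag{2.3}$$

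*and Step 3 is well defined.*

**Proof.** The matrix $d_{m-1}y_m^T-y_md_{m-1}^T$ is skew-symmetric, and its norm is the area of the parallelogram spanned by $d_{m-1}$ and $y_m$. Hence $d_m+\Omega(v_m)$ is orthogonal to $\Omega(v_m)$ and has norm at most $\|\Omega(v_m)\|/\mu$. This gives (2.3). As $\alpha\to0$, the left side of (2.1) tends to $\|\Omega(v_m)\|^2>0$ and the right side tends to zero. ∎

## 3. Global convergence and finite length

A continuous mapping is *subanalytic on* a closed ball if the graph of its restriction to that ball is a subanalytic set. This covers real-analytic and semialgebraic mappings and their finite compositions, so absolute values, maxima and minima are allowed.

**Hypothesis A.** (i) $S\ne\emptyset$.

(ii) Either $\tau<1/3$, or $\sum_m\tau_m^2\|\Delta x_m\|^2<\infty$.

Rule (2.2) satisfies A(ii) for every $\tau<1$.

**Hypothesis B** (at a point $\bar x\in S$). There is a closed ball $B$ of positive radius centered at $\bar x$ such that:

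(i) $\Omega$ is $M$-Lipschitz on $B$, and either $\nu>0$ or $s\gamma M<1$;

(ii) $\Omega$ is subanalytic on $B$;

(iii) $\tau<1/3$.

The letters $c$ and $K$ denote positive constants that may change from line to line. To handle the inertia we use weights of the kind employed by Attouch and Cabot (2020). Put

$$\kappa_m=\sum_{j\ge m}\prod_{i=m}^j\tau_i,\qquad X_m=x_m+\kappa_m\Delta x_m,\qquad \ell_m=(1+\kappa_{m+1})\lambda_m>0.$$

Then $\kappa_m=\tau_m(1+\kappa_{m+1})\le\tau_m/(1-\tau)\le\kappa$, where $\kappa=\tau/(1-\tau)$. Since $\Delta x_{m+1}=\tau_m\Delta x_m-\lambda_mg_m$, we have

$$X_{m+1}=X_m-\ell_mg_m. \tag{3.1}$$

Define

$$D_m=\|X_m-t_m\|^2-\|X_{m+1}-t_m\|^2. \tag{3.2}$$

The first lemma is a variant of the estimates of Alvarez and Attouch (2001).

**Lemma 3.1.** *Under Hypothesis A, $\sum_m\|\Delta x_m\|^2<\infty$, and $\|x_m-z\|$ converges for every $z\in S$. If $\tau<1/3$, then $\kappa<1/2$ and, for $N\ge k$,*

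$$\sum_{m=k}^ND_m\ge(1-2\kappa)\sum_{m=k}^{N+1}\|\Delta x_m\|^2-\|\Delta x_k\|^2. \tag{3.3}$$

**Proof.** For $z\in S$, (3.1) and monotonicity give

$$\|X_m-z\|^2-\|X_{m+1}-z\|^2=D_m+2\ell_mg_m^T(t_m-z)\ge D_m. \tag{3.4}$$

Since $g_m^T(x_{m+1}-t_m)=0$, we may replace $t_m$ by $x_{m+1}$ in (3.2). Thus

$$D_m=\|\Delta x_{m+1}-\kappa_m\Delta x_m\|^2-\kappa_{m+1}^2\|\Delta x_{m+1}\|^2. \tag{3.5}$$

Suppose $\tau<1/3$. Using $2a^Tb\le\|a\|^2+\|b\|^2$ and $\kappa_m\le\kappa<1/2$, we get

$$D_m\ge(1-\kappa-\kappa^2)\|\Delta x_{m+1}\|^2-\kappa(1-\kappa)\|\Delta x_m\|^2.$$

Summation gives (3.3), and (3.4) then gives $\sum\|\Delta x_m\|^2<\infty$.

Hence $\sum\kappa_m^2\|\Delta x_m\|^2<\infty$ in both cases of A(ii). By (3.4) and (3.5), $\|X_m-z\|$ converges and $\sum\|\Delta x_{m+1}-\kappa_m\Delta x_m\|^2<\infty$. Therefore $\sum\|\Delta x_m\|^2<\infty$ and $X_m-x_m\to0$. ∎

**Lemma 3.2.** *Suppose $v_m\to\bar x\in S$ and B(i) holds at $\bar x$. Then, for all large $m$,*

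$$\alpha_m\ge c,\qquad c\le\lambda_m\le K,\qquad \|\Omega(v_m)\|+\|g_m\|+\|v_m-t_m\|\le K\|v_m-x_{m+1}\|.$$

**Proof.** By (2.3), $d_m\to0$. For large $m$, all trial points therefore lie in $B$ and have residual at most $1$. For $0<\alpha\le s$,

$$-\Omega(v_m+\alpha d_m)^Td_m\ge(\gamma^{-1}-M\alpha)\|d_m\|^2. \tag{3.6}$$

So (2.1) holds whenever $\alpha(M+\sigma(1+\nu))\le\gamma^{-1}$, which proves $\alpha_m\ge c$.

Next,

$$g_m^T(v_m-t_m)\ge\sigma_0\|v_m-t_m\|^2$$

for some $\sigma_0>0$. If $\nu>0$, take $\sigma_0=\sigma\nu$ by (2.1). Otherwise take $\sigma_0=(s\gamma)^{-1}-M$ by (3.6). Also $\|\Omega(v_m)\|\le\|v_m-t_m\|/\alpha_m$, so Lipschitz continuity gives

$$\sigma_0\|v_m-t_m\|\le\|g_m\|\le K\|v_m-t_m\|.$$

The bounds on $\lambda_m$ follow. The last assertion follows from $\|v_m-x_{m+1}\|=\lambda_m\|g_m\|$. ∎

We need the following standard facts. Call a set *definable* if it is described by a first-order formula over the reals involving polynomial inequalities and finitely many compact subanalytic sets. A function is definable if its graph is.

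**Lemma 3.3** (Bierstone and Milman, 1988; van den Dries and Miller, 1996). *Definable sets are subanalytic. Moreover:*

*(i) If $p$ lies in the closure of a definable set $Y$, there is a real-analytic curve $\phi$ on $(-1,1)$ with $\phi(0)=p$ and $\phi((0,1))\subset Y$.*

*(ii) If $\psi:(0,1]\to[0,\infty)$ is definable and $\psi(0+)=0$, there is $\delta>0$ with $\psi(h)<h^\delta$ for all small $h>0$.*

In the next three lemmas, $F:R^n\to R^n$ is *firmly nonexpansive*:

$$q(u,u'):=(F(u)-F(u'))^T(u-u')\ge\|F(u)-F(u')\|^2. \tag{3.7}$$

We assume that $F(\bar x)=0$ and that $F$ is subanalytic on a closed ball $B$ centered at $\bar x$. We also fix a number $\vartheta_0$. The choice $\vartheta_0=0$ is always allowed. If

$$\|u-\bar x\|\le K\|F(u)\|^\zeta\quad\text{on }B \tag{3.8}$$

for some $\zeta\in(0,1)$, then any rational $\vartheta_0\in(0,\zeta)$ is allowed as well.

The following inequality is the key step. It limits how much $F$ can rotate on a small triangle on which (3.7) has a small left side.

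**Lemma 3.4.** *There are $\delta,h_0>0$ with the following property. Let $0<h\le h_0$, $r>0$ and $u_0,u_1,u_2\in B$ satisfy*

$$\|u_i-u_0\|\le h,\qquad\|F(u_i)\|\le r\qquad(i=0,1,2). \tag{3.9}$$

*Put $\omega=|(u_1-u_0)^T(F(u_2)-F(u_0))|$ and $Q=\sum_{i<j}q(u_i,u_j)$. Then*

$$\omega\le h^\delta\left(rh+\frac{2r^{\vartheta_0}Q}{h}\right). \tag{3.10}$$

**Proof.** Write $F_i=F(u_i)$. For $h\in(0,1]$, let $\psi(h)$ be the supremum of those $\theta\ge0$ for which some $r>0$ and $u_0,u_1,u_2\in B$ satisfy (3.9) and

$$\omega\ge\theta rh,\qquad\theta r^{\vartheta_0}Q\le rh^2. \tag{3.11}$$

The function $\psi$ is definable, and $\psi\le2$ because $\omega\le2rh$.

It suffices to prove $\psi(0+)=0$. Indeed, Lemma 3.3(ii) then shows that, for small $h$, one of the inequalities (3.11) fails at $\theta=h^\delta$. If the first fails, (3.10) is immediate. If the second fails, then $\omega\le2rh<2h^{\delta-1}r^{\vartheta_0}Q$.

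Suppose instead that (3.9) and (3.11) hold with one fixed $\theta>0$ and arbitrarily small $h$. These configurations satisfy

$$\theta r\le\|F_2-F_0\|\le h,\qquad\|u_1-u_0\|\ge\theta h/2. \tag{3.12}$$

Apply Lemma 3.3(i) to the bounded set of corresponding tuples $(u_0,u_1,u_2,F_0,F_1,F_2,h,r)$. We obtain such tuples for small $\xi>0$, depending analytically on $\xi$ near $0$, with $h(0)=r(0)=0$.

Let $a,b\ge1$ be the orders of vanishing of $h$ and $r$. The three points $u_i(0)$ coincide; call their common value $u_*$. Let $p$ be the smallest order of vanishing among the curves $u_i-u_*$. By (3.12), $1\le p\le a$.

The number $e=p-b\vartheta_0$ is positive. This is clear if $\vartheta_0=0$. Otherwise (3.8) gives $u_*=\bar x$ and $p\ge b\zeta>b\vartheta_0$. By (3.11),

$$Q=O(\xi^{2a+b-p+e})=O(\xi^{a+b+e}). \tag{3.13}$$

Since $\theta^2r^2\le Q$ by (3.7) and (3.12), it follows that

$$b\ge a+e>a. \tag{3.14}$$

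We now use monotonicity between different points of the curves. The function

$$P_{ij}(\xi,\xi')=(u_j(\xi')-u_i(\xi))^T(F_j(\xi')-F_i(\xi))$$

is nonnegative, and $P_{ij}(\xi,\xi)\le Q$. For $|\xi'-\xi|\le\xi/2$ and $k=0,1,2$, the $k$th derivatives in $\xi'$ of its two factors are $O(\xi^{p-k})$ and $O(\xi^{b-k})$. Hence $\partial_{\xi'}^2P_{ij}=O(\xi^{b+p-2})$.

Put $G_{ij}=\partial_{\xi'}P_{ij}(\xi,\xi)$. As in the proof of Glaeser's inequality for nonnegative functions, Taylor's formula at $\xi'=\xi\pm\epsilon$ gives

$$\epsilon|G_{ij}|\le Q+O(\epsilon^2\xi^{b+p-2}),\qquad0<\epsilon\le\xi/2.$$

Taking $\epsilon=\xi^{1+a-p+e/2}=o(\xi)$ and using (3.13), we obtain

$$G_{ij}=O(\xi^{a+b-1+e/2}). \tag{3.15}$$

Write $z_i=(u_i,F_i)$ and $[(u,f),(u',f')]=u^Tf'+u'^Tf$. Then $G_{ij}=[\dot z_j,z_j-z_i]$, where the dot denotes $d/d\xi$. By (3.13) and (3.15),

$$[z_1-z_0,z_2-z_0]=q(u_0,u_1)+q(u_0,u_2)-q(u_1,u_2)=o(\xi^{a+b}),$$

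$$[\dot z_1-\dot z_0,z_2-z_0]=G_{01}-G_{21}+G_{20}=o(\xi^{a+b-1}).$$

By (3.9) there are convergent expansions $u_i-u_0=\xi^a(U_i+O(\xi))$ and $F_i-F_0=\xi^b(V_i+O(\xi))$. Comparing leading coefficients in the last two displays gives

$$U_1^TV_2+U_2^TV_1=0,\qquad a\,U_1^TV_2+b\,U_2^TV_1=0.$$

The first inequality in (3.11) gives $U_1^TV_2\ne0$. Hence $a=b$, contradicting (3.14). ∎

For $x\in R^n$, let $u$ be the solution of $\dot u=-F(u)$ with $u(0)=x$. It exists for all $\xi\ge0$ because $F$ is Lipschitz. Define

$$\mathcal E(x)=\int_0^\infty\|F(u(\xi))\|^2\,d\xi.$$

If $F=\nabla f$, then $\mathcal E=f-\min f$. The next lemma thus extends the Łojasiewicz gradient inequality to firmly nonexpansive mappings.

**Lemma 3.5.** *There are $\vartheta\in(\vartheta_0,1)$ and $K,r_0>0$ such that*

$$\mathcal E(x)\le K\|F(x)\|^{1+\vartheta}\qquad\text{whenever }x\in B\text{ and }\|F(x)\|\le r_0.$$

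**Proof.** We may assume $r=\|F(x)\|>0$. Put $y(\xi)=F(u(\xi))$. By (3.7), the distance from $u(\xi)$ to each zero of $F$ is nonincreasing, and $\mathcal E(x)\le\|x-\bar x\|^2/2$. In particular, $u$ stays in $B$. For $L>0$,

$$\frac d{d\xi}\|u(\xi+L)-u(\xi)\|^2=-2q(u(\xi+L),u(\xi))\le0. \tag{3.16}$$

Thus $\|u(\xi+L)-u(\xi)\|/L$ is nonincreasing, and so is its limit $\|y(\xi)\|$ as $L\to0$. Since $\mathcal E(x)<\infty$, there is a first time $T$ with $\|y(T)\|=r/2$. Integrating (3.16) also gives

$$\int_0^\infty q(u(\xi+a),u(\xi+a'))\,d\xi\le\tfrac12r^2(a-a')^2\qquad(a,a'\ge0). \tag{3.17}$$

Let $Z$ be the zero set of $F$ in $B$. The definable function

$$r\mapsto\max\{\operatorname{dist}(z,Z):z\in B,\ \|F(z)\|\le r\}$$

tends to zero with $r$, by compactness. Lemma 3.3(ii) bounds it by $r^{\delta_1}$ for some $\delta_1>0$ and all small $r$. The whole trajectory then has diameter at most $2r^{\delta_1}$.

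Consider the averages

$$w(\xi,L)=\frac{u(\xi)-u(\xi+L)}L=\frac1L\int_0^Ly(\xi+a)\,da,$$

and put $L_0=8r^{\delta_1-1}$. For $0\le\xi\le T$,

$$\|w(\xi,0+)\|\ge r/2,\qquad\|w(\xi,L_0)\|\le r/4. \tag{3.18}$$

Differentiation gives

$$\partial_L\|w\|^2=-\frac2{L^3}\int_0^L\big(u(\xi)-u(\xi+L)\big)^T\big(y(\xi+a)-y(\xi+L)\big)\,da.$$

Take $r$ so small that $rL_0\le h_0$. For $L\le L_0$, apply Lemma 3.4 with

$$(u_0,u_1,u_2)=(u(\xi+L),u(\xi),u(\xi+a)),\qquad h=rL.$$

By (3.17), $\int_0^TQ\,d\xi\le r^2L^2$ for each $a\in[0,L]$. Therefore

$$\int_0^T\big|\partial_L\|w\|^2\big|\,d\xi\le\frac{2(rL)^\delta}L\big(r^2T+2r^{1+\vartheta_0}\big).$$

Integrating over $0<L\le L_0$ and using (3.18), we find

$$\frac3{16}r^2T\le\frac2\delta(8r^{\delta_1})^\delta\big(r^2T+2r^{1+\vartheta_0}\big).$$

For small $r$, the term containing $T$ on the right can be absorbed on the left. Hence

$$\int_0^T\|y\|^2\,d\xi\le r^2T\le Kr^{1+\vartheta},\qquad\vartheta=\min\{\vartheta_0+\delta\delta_1,\ (1+\vartheta_0)/2\}.$$

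The constants do not depend on $x$. Apply this estimate from the successive points where $\|y\|=2^{-j}r$, $j\ge0$, and sum the geometric series. ∎

We next compare a discrete sequence with this flow. Comparisons of this general kind are classical; see Peypouquet and Sorin (2010).

**Lemma 3.6.** *For $m\ge k$, let arbitrary sequences satisfy (3.1), with $0<\ell_m\le\bar\ell$ and $g_m=F(t_m+g_m)$. Define $D_m$ by (3.2), and put*

$$e_m=\|g_m\|+\max\{\|X_m-t_m\|,\|X_{m+1}-t_m\|\}.$$

*Then, for $N\ge k$,*

$$\sum_{m=k}^ND_m\le2\Big(\bar\ell\,\mathcal E(X_k)\sum_{m=k}^Ne_m^2\Big)^{1/2}.$$

**Proof.** Let $I_k,I_{k+1},\dots$ be consecutive intervals of lengths $\ell_k,\ell_{k+1},\dots$, starting at $0$. Let $X(\xi)$ move from $X_m$ to $X_{m+1}$ with velocity $-g_m$ on $I_m$. Let $u$ be the flow starting at $X_k$, and put $y=F(u)$.

By (3.7), $(g_m-y)^T(t_m+y-u)\ge0$. On $I_m$, therefore,

$$\frac d{d\xi}\|X-u\|^2\le-2(g_m-y)^T(X-t_m-y)\le\frac d{d\xi}\|X-t_m\|^2+2e_m\|y\|.$$

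Since $X(0)=u(0)$, integration gives $\sum_{m=k}^ND_m\le2\sum_{m=k}^Ne_m\int_{I_m}\|y\|\,d\xi$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Theorem 3.1.** *Let $\Omega$ be continuous and monotone, let Algorithm 1 generate infinite sequences, and let Hypothesis A hold.*

*(i) The sequences $\{x_m\}$, $\{v_m\}$ and $\{t_m\}$ converge to the same point $\bar x\in S$.*

*(ii) If Hypothesis B holds at $\bar x$, there is $\eta>0$ such that*

$$\sum_{j\ge m}\big(\|x_{j+1}-x_j\|+\|\Omega(x_j)\|\big)=O(m^{-\eta}). \tag{3.19}$$

*In particular,*

$$\|x_m-\bar x\|=O(m^{-\eta}),\qquad\min_{j\le m}\|\Omega(x_j)\|=O(m^{-1-\eta}). \tag{3.20}$$

*The same estimates hold for $\{v_m\}$ and $\{t_m\}$. A point with residual at most $\varepsilon$ is found within $O(\varepsilon^{-1/(1+\eta)})$ evaluations of $\Omega$ as $\varepsilon\to0$.*

*(iii) If, in addition, $\|x-\bar x\|\le K\|\Omega(x)\|^\zeta$ near $\bar x$ for some $\zeta\in(0,1)$, then (ii) holds for every positive $\eta<\zeta/(1-\zeta)$.*

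**Proof.** We treat the three assertions in turn.

**Part I.** By Lemma 3.1, $\{x_m\}$ is bounded and $\Delta x_m\to0$. Hence $v_m-x_m\to0$. By (2.1),

$$\sigma\|v_m-t_m\|^2\le\|v_m-x_{m+1}\|=\|\tau_m\Delta x_m-\Delta x_{m+1}\|\to0.$$

Using (2.3), choose a subsequence along which $v_m\to\bar x$ and $d_m\to\bar d$. Then $-\Omega(\bar x)^T\bar d=\|\Omega(\bar x)\|^2$.

Suppose $\Omega(\bar x)\ne0$. Then $\bar d\ne0$, so $\alpha_m\to0$ along the subsequence, and eventually $\alpha_m/\rho$ violates (2.1). Passing to the limit gives $-\Omega(\bar x)^T\bar d\le0$, a contradiction. Thus $\bar x\in S$. By Lemma 3.1, $\|x_m-\bar x\|$ converges, and its limit must be zero. This proves (i).

**Part II.** By Minty's theorem, $J=(I+\Omega)^{-1}$ is defined on $R^n$, and both $J$ and $F=I-J$ are firmly nonexpansive (Bauschke and Combettes, 2017). Since $J(\bar x)=\bar x$, we have $J(B)\subset B$. The graph of $F$ over $B$ is therefore

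$$\{(x+\Omega(x),\Omega(x)):x\in B,\ x+\Omega(x)\in B\},$$

so $F$ is subanalytic on $B$. Moreover, $g_m=F(t_m+g_m)$.

Put

$$E_k=\sum_{m\ge k}\|\Delta x_m\|^2,\qquad\beta_k^2=E_k-E_{k+2}=\|\Delta x_k\|^2+\|\Delta x_{k+1}\|^2.$$

Since $\|v_m-x_{m+1}\|\le2\beta_m$, Lemma 3.2 gives, for large $m$,

$$\ell_m\le K,\qquad e_m\le K\beta_m,\qquad\|F(X_m)\|\le\|g_m\|+\|X_m-t_m-g_m\|\le K\beta_m.$$

Combine (3.3) with Lemma 3.6 and let $N\to\infty$. As $\sum_{m\ge k}\beta_m^2\le2E_k$, we obtain, for large $k$,

$$(1-2\kappa)E_k\le\beta_k^2+K\big(E_k\,\mathcal E(X_k)\big)^{1/2}.$$

Young's inequality and Lemma 3.5 now give

$$E_k\le K\big(\beta_k^2+\mathcal E(X_k)\big)\le K\beta_k^{1+\vartheta}. \tag{3.21}$$

Let $\eta=\vartheta/(1-\vartheta)$ and $\chi=1/(1+2\eta)$. Then (3.21) reads $E_k-E_{k+2}\ge cE_k^{1+\chi}$. Whenever $E_{k+2}>0$, convexity gives

$$E_{k+2}^{-\chi}-E_k^{-\chi}\ge\chi E_k^{-1-\chi}(E_k-E_{k+2})\ge c\chi.$$

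Hence $E_k=O(k^{-1-2\eta})$, and

$$\sum_{m=k}^{2k-1}\beta_m\le(2kE_k)^{1/2}=O(k^{-\eta}).$$

Summing over dyadic blocks gives $\sum_{m\ge k}\beta_m=O(k^{-\eta})$.

By Lemma 3.2 and Lipschitz continuity, the distances among $x_m,v_m,t_m$ and the residuals at these points are $O(\beta_m)$. This proves (3.19) for all three sequences, and (3.20) follows. Since $\alpha_m\ge c$, each iteration uses a bounded number of evaluations, which gives the evaluation bound.

**Part III.** Shrink $B$ so that the error bound holds on it. For $u\in B$, the identity $F(u)=\Omega(Ju)$ gives

$$\|u-\bar x\|\le\|F(u)\|+K\|F(u)\|^\zeta.$$

Thus (3.8) holds, and $\vartheta_0$ may be chosen arbitrarily close to $\zeta$. Since $\vartheta>\vartheta_0$ in Part II, assertion (iii) follows. ∎

**Remark 3.1.** The new assertions are (ii) and (iii). Assertion (i) is of a known type and contains Theorem 3.1 of Yuan et al. (2024) for problem (1.1). We have proved it because their argument uses $\sum\tau_m\|\Delta x_m\|<\infty$, whereas (2.2) only ensures $\sum\tau_m\|\Delta x_m\|^2<\infty$. Section 4.3 shows that the first series can diverge.

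The same lemmas apply to averaged iterations, which include the proximal point and Douglas–Rachford methods. There the rate holds for the last iterate.

**Corollary 3.1.** *Let $\mathcal T:R^n\to R^n$ be averaged, subanalytic on closed balls, and have a fixed point. Then every sequence $X_{m+1}=\mathcal T(X_m)$ satisfies $\|X_{m+1}-X_m\|=O(m^{-1-\eta})$ for some $\eta>0$.*

**Proof.** Write $\mathcal T=I-\ell F$ with $F$ firmly nonexpansive and $0<\ell<2$. By the Krasnosel'skiĭ–Mann theorem, $X_m$ converges to a zero of $F$. Take $g_m=F(X_m)$ and $t_m=X_m-g_m$. Then $D_m=\ell(2-\ell)\|g_m\|^2$ and $e_m\le2\|g_m\|$.

Lemmas 3.5 and 3.6 give $\sum_{m\ge k}\|g_m\|^2\le K\|g_k\|^{1+\vartheta}$ for large $k$. As after (3.21), this tail is $O(k^{-1-2\eta})$. Since $\|g_m\|$ is nonincreasing, the result follows. ∎

## 4. Examples and discussions

### 4.1. The exponent

Let $n=1$, $\tau=0$ and $\Omega(x)=x|x|^{p-1}$ with rational $p>1$. The error bound holds with $\zeta=1/p$. Take $x_0>0$ with $sx_0^{p-1}\le1/2$.

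Here $d_m=-\Omega(x_m)$ and $x_{m+1}=t_m$, so $x_m(1-sx_m^{p-1})\le x_{m+1}<x_m$. It follows that $x_{m+1}^{1-p}\le x_m^{1-p}+K$, and hence

$$x_m\ge cm^{-1/(p-1)}=cm^{-\zeta/(1-\zeta)}.$$

Thus the bound on $\eta$ in Theorem 3.1(iii) cannot be increased. No single $\eta>0$ works for all monotone polynomials.

### 4.2. Subanalyticity

Identify $R^2$ with $\mathbb C$. Put $w(\varrho)=1-\varrho^{-2}$ and

$$H(x)=\begin{cases}0,&|x|\le1,\\[2pt]2w(|x|)\,x/|x|+\mathrm i\,w(|x|)^2x,&|x|>1.\end{cases}$$

For $\varrho=|x|>1$, the Jacobian is bounded. Its symmetric part in the polar frame is

$$\begin{pmatrix}4\varrho^{-3}&2w\varrho^{-2}\\2w\varrho^{-2}&2w\varrho^{-1}\end{pmatrix},$$

which is positive semidefinite. Since $H$ is continuous, it is Lipschitz and monotone.

Fix an integer $p\ge1$. Let $R_0=1/64$, $R_{j+1}=R_j^{p+1}$ and

$$\Omega(x)=\sum_{j\ge0}R_j^pR_{j+1}H(x/R_{j+1}).$$

This mapping is Lipschitz and monotone. On $|x|\le R_j$, the terms with index below $j$ vanish. On that disc the Lipschitz constant is at most $KR_j^p$, and

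$$\|\Omega(x)\|\le KR_j^{p+1},\qquad\Omega(x)^Tx\le KR_j^{2p+2}. \tag{4.1}$$

The tangential components of all terms have the same sign, so

$$\|\Omega(x)\|\ge\tfrac12R_j^p|x|\qquad\text{for }|x|\ge R_j/8. \tag{4.2}$$

For $R_{j+1}\le|x|\le R_j$, (4.2) with index $j+1$ gives $\|\Omega(x)\|\ge\frac12|x|^{p^2+p+1}$. Hence $S=\{0\}$ and a Hölder error bound holds. Hypothesis B(i) also holds on a small disc.

Run Algorithm 1 with $\tau=0$ from a sufficiently small $x_0\ne0$. Then $|x_m|$ is nonincreasing and

$$|x_{m+1}-x_m|\le|t_m-x_m|\le|x_m|/4.$$

So the algorithm never stops, and $x_m\to0$.

For large $j$, let $\mathcal I_j=\{m:R_j/8\le|x_m|\le R_j/2\}$. Its first index has $|x_m|\ge3R_j/8$. For $m\in\mathcal I_j$, Lemma 3.2 and (4.1) give

$$|x_m|^2-|x_{m+1}|^2=\lambda_m^2\|g_m\|^2+2\lambda_mg_m^Tt_m\le KR_j^{2p+2}.$$

Thus $\mathcal I_j$ has at least $cR_j^{-2p}$ elements. By Lemma 3.2 and (4.2), each corresponding step has length at least $cR_j^{p+1}$. The sets $\mathcal I_j$ are disjoint, so the total length is infinite.

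At the last index $m$ of $\mathcal I_j$, we also have

$$\min_{k\le m}\|\Omega(x_k)\|\ge R_j^{p+1}/16\ge cm^{-1/2-1/(2p)}.$$

Since $p$ is arbitrary, Lipschitz continuity and the existence of a Hölder error bound guarantee neither finite length nor any fixed residual exponent above $1/2$.

### 4.3. The inertial bound

Let $1/3<\tau<1$ and $\nu=0$, and use rule (2.2). Take $\Omega(x)=\mathrm i\epsilon x$ on $\mathbb C$, with $\epsilon>0$ small, and let $x_0\ne0$. Hypotheses A, B(i) and B(ii) hold.

By (2.3), $d_m=\epsilon(b_m-\mathrm i)v_m$ with $b_m$ real and $|b_m|\le1/\mu$. Step 4 projects onto the line through $0$ and $t_m$. Hence

$$x_{m+1}=\frac{v_m}{1+\mathrm ia_m},\qquad a_m=\frac{\epsilon\alpha_m}{1+\epsilon\alpha_mb_m}.$$

The ratios $z_m=\Delta x_m/x_m$ satisfy $z_0=0$ and

$$z_{m+1}(1+\tau_mz_m)=\tau_mz_m-\mathrm ia_m. \tag{4.3}$$

Put $\theta=\epsilon s/(1-\tau)$. For small $\epsilon$, induction gives $|z_m|\le2\theta$, and the algorithm never stops. By Theorem 3.1(i), $x_m\to0$. The left side of (2.1) equals $\|\Omega(v_m)\|^2$, so eventually $\alpha_m=s$ and $a_m=(1-\tau)\theta+O(\theta^2)$.

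Choose $N$ with $\tau^N\le\theta^2$. Suppose that $m$ is large and $\tau_j=\tau$ for $m-2N\le j<m$. Then (4.3) gives $z_j=-\mathrm i\theta+O(\theta^2)$ for $m-N\le j\le m$. Taking real parts in (4.3) for $m-N\le j<m$ gives

$$\operatorname{Re}z_{j+1}=\tau\operatorname{Re}z_j+\tau\theta^2+O(\theta^3).$$

Hence $\operatorname{Re}z_m=\tau\theta^2/(1-\tau)+O(\theta^3)$, and

$$\frac{|x_{m-1}|^2}{|x_m|^2}=|1-z_m|^2=1-\frac{3\tau-1}{1-\tau}\theta^2+O(\theta^3)\le1-c\theta^2. \tag{4.4}$$

Suppose the length were finite. Since $\tau_j<\tau$ implies $\|\Delta x_j\|>1/j$, the reciprocals of such indices would be summable, and these indices would have density zero. Then (4.4) would hold on a set of density one. As $\log|x_m/x_{m-1}|$ is bounded, this would force $|x_m|\to\infty$, a contradiction. The length is therefore infinite.

Finally, $|x_{m+1}|\le(1+a_m^2)^{-1/2}(|x_m|+\tau_m\|\Delta x_m\|)$. Convergence of $\sum\tau_m\|\Delta x_m\|$ would thus imply $\sum|x_m|<\infty$, and hence finite length. So that series diverges, as claimed in Remark 3.1.

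## 5. Conclusions

Under Hypotheses A and B, the inertial three-term PRP projection method has finite length and reaches residual $\varepsilon$ in $O(\varepsilon^{-1/(1+\eta)})$ evaluations for some $\eta>0$. For a unique solution, its rate exponents come arbitrarily close to twice those in (1.2), and they cannot be larger in general. Three cases remain open: the endpoint $\tau=1/3$, the endpoint $\eta=\zeta/(1-\zeta)$, and the line search with $\nu=0$ and an arbitrary initial step.
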